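# On the Convergence of Refining MIP Relaxations at Points of Maximal Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** A natural way to refine a piecewise linear relaxation is to subdivide a simplex at a point where the interpolation error is largest. Burlacu, Geißler, and Schewe showed by example that this can fail. We ask for which functions the rule, used without retriangulation, converges from every initial simplex. For a continuous function on an open convex subset of the plane, it does so if and only if the function is convex, is concave, or has its graph in a quadric. In every higher dimension this condition is still necessary, and convexity or concavity is still sufficient. For quadratic functions of $d$ variables, the rule always converges if $d\le4$. If $d\ge6$, it converges exactly when the Hessian has at most one positive or at most one negative eigenvalue. This decides all polynomials except one class of quadratics in dimension five. Finally, a variant that is reluctant to change the sign of the targeted error converges for all Lipschitz functions.

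*Key words and phrases.* Mixed-Integer Nonlinear Programming, Piecewise Linear Approximation, Greedy Refinement, Quadrics, Adaptivity.

## 1. Introduction

Mixed-integer nonlinear programs (MINLPs) can be solved through a sequence of mixed-integer linear programs (MIPs), in which each nonlinearity is relaxed over an adaptively refined triangulation. Building the relaxation already requires maximizing the interpolation error on each simplex, so the maximizer is an obvious candidate for the next vertex. Burlacu, Geißler, and Schewe [2] note that this choice often performed well in [6, 7]. They also construct bivariate products $g(x)h(y)$ for which it never removes the error [2, Theorem 3.8], and they use longest-edge bisection instead.

We ask which nonlinearities are safe for the maximal-error rule. For continuous functions on an open convex domain in $\mathbb R^d$, we obtain the following answers.

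- For $d=2$, the rule converges from every triangle exactly for convex functions, concave functions, and functions whose graph lies in a quadric, such as $xy$ and $x/y$. For $d\ge3$, no other functions are possible (Corollary 3.7).
- For quadratic functions, the rule converges if $d\le4$, or if the Hessian has at most one eigenvalue of some sign. For $d\ge6$, it fails for all other quadratics (Corollary 3.10). The remaining quadratics with $d=5$ are left open.
- Suppose that the rule keeps refining the error of one sign until that error falls below $\theta$ times the maximal error. For $\theta<1/2$, this converges for every Lipschitz function in every dimension. For $\theta>1/2$, it can fail (Theorem 3.11).

Two conventions apply throughout. Only the selected simplex is subdivided, so the triangulations are nested, in contrast to greedy insertion with retriangulation [5]. Moreover, failure means failure from some initial simplex. In our main negative result, it occurs on an open set of simplices and for every way of breaking ties.

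The closest positive results known to us concern convex functions. In one variable, the rule is the chord rule of the sandwich algorithm, whose convergence order was determined by Rote [12]. Locatelli and Raber [9] prove convergence of $\omega$-subdivision in convex maximization, where a simplex is split at the solution of a relaxation. Our Lemma 3.3 uses a monotonicity argument that is familiar from that setting. Mirebeau and Cohen [11] prove optimal rates for a greedy choice among the three midpoint bisections of a triangle, for strictly convex $C^2$ functions. Nonconvex counterexamples and a convergent modification of that scheme are given in [4]. We are not aware of a necessary and sufficient condition for the maximal-error rule.

We build on three earlier ideas. The obstruction caused by an edge with errors of both signs comes from [2]. The description of quadratic interpolation errors by pseudo-Euclidean distances is standard; see [1, 3]. Finally, the appearance of quadrics goes back to Marchaud's work on surfaces of order two [10]. We prove the version that we need, for continuous graphs over convex domains of any dimension.

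Section 2 defines the rule, and Section 3 contains the results and their proofs. Section 4 applies them to nonlinearities from gas transport, and Section 5 lists what remains open.

## 2. Problem Statement and Algorithm

Let $\Omega\subset\mathbb R^d$ be nonempty, open, and convex, and let $f\colon\Omega\to\mathbb R$ be continuous. Unless stated otherwise, $d\ge2$. Simplices are full-dimensional and contained in $\Omega$, and $\mathcal V(S)$ is the vertex set of $S$. The *support* of a point $x\in S$ consists of the vertices $v$ whose barycentric weight $\lambda_v$ in $x$ is positive.

### 2.1. MIP Relaxations

Let $\phi_S$ be the affine interpolant of $f$ on $\mathcal V(S)$, and set
$$e_S=\phi_S-f,\qquad \epsilon_\pm(S)=\max_S(\pm e_S),\qquad \epsilon(S)=\max\{\epsilon_+(S),\epsilon_-(S)\}.$$
Given a triangulation, the MIP relaxation of [2] replaces $y=f(x)$ by the requirement that
$$x\in S,\qquad \phi_S(x)-\epsilon_+(S)\le y\le\phi_S(x)+\epsilon_-(S)$$
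for one of its simplices $S$. This implies $|y-f(x)|\le2\epsilon(S)$.

The *adaptive method* [2, Algorithm 1] solves the MIP and refines the selected simplex of each nonlinearity whose violation exceeds a given positive tolerance. It repeats this until no such violation remains or the MIP is infeasible.

### 2.2. The Refinement Rule

**Algorithm 1** Maximal-error refinement of a simplex

**Require:** A simplex $S$ with $\epsilon(S)>0$.
**Ensure:** A triangulation of $S$, whose members are the *children* of $S$.

1. Choose $p\in S$ with $|e_S(p)|=\epsilon(S)$.
2. **return** $\operatorname{conv}\big((\mathcal V(S)\setminus\{v\})\cup\{p\}\big)$ for all $v$ in the support of $p$.

**Definition 2.1.** A *branch* is an infinite sequence $S_0,S_1,\dots$ in which each $S_{k+1}$ is a child of $S_k$ for some choice of the maximizer. It is *stalled* if $\inf_k\epsilon(S_k)>0$. Algorithm 1 *converges for $f$* if there is no stalled branch in $\Omega$.

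Note that the rule is invariant under affine changes of variables, under adding an affine function to $f$, and under multiplying $f$ by a nonzero constant.

## 3. Theoretical Results

We first describe the limit of a stalled branch. We then show that any inflection along a line causes failure and determine the functions without inflections. The last two subsections treat quadratic functions and the modified rule.

### 3.1. Convergence Results

An *insertion sequence* is a sequence of simplices in which $S_{k+1}$ arises from $S_k$ by replacing a vertex in the support of a point $p_k\in S_k$ by $p_k$, and in which $\inf_k|e_{S_k}(p_k)|>0$. Every stalled branch is an insertion sequence. A replaced vertex lies outside $S_{k+1}$ and never returns. We call a vertex *persistent* if it is never replaced, and *transient* otherwise.

**Lemma 3.1.** *Let $W$ be the set of persistent vertices of an insertion sequence. Then $1\le|W|\le d$, and $F:=\bigcap_kS_k$ equals $\operatorname{conv}W$.*

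*Proof.* The simplices converge to the nonempty compact convex set $F$ in the Hausdorff distance. Let $z$ be an extreme point of $F$, and suppose that points $x_k\in S_k$ tend to $z$ along a subsequence. We pass to a further subsequence on which the vertices of $S_k$ and the weights of $x_k$ converge. The limit vertices lie in $F$, so those with positive limit weight equal $z$. Hence, along this subsequence, $e_{S_k}(x_k)\to0$ and some vertex of $S_k$ tends to $z$.

Taking $x_k=p_k$ shows that $z$ is not an accumulation point of $(p_k)$. A neighborhood of $z$ therefore contains only finitely many points that ever occur as vertices. Taking $x_k=z$ now shows that $z$ is a vertex of infinitely many $S_k$, so $z\in W$. Thus $F=\operatorname{conv}W$. Since vertices are replaced infinitely often, $|W|\le d$. □

We call $F$ the *persistent face* and from now on consider only indices $k$ with $W\subset\mathcal V(S_k)$. Fix an affine function $\ell$ that agrees with $f$ on $W$, and set $g=\ell-f$. Then $g$ vanishes on $W$, and
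$$e_{S_k}(x)=g(x)-\sum_v\lambda_vg(v)\qquad\text{for }x=\sum_v\lambda_vv\in S_k.\tag{1}$$
With $M_\pm=\max_F(\pm g)$, uniform continuity gives
$$M_\pm\le\epsilon_\pm(S_k)\le M_++M_-+o(1).\tag{2}$$

**Proposition 3.2.** *If no simplex of the initial triangulations starts a stalled branch, the adaptive method terminates. Conversely, if $f$ has a stalled branch, the method can run forever on a problem whose only nonlinearity is $f$.*

*Proof.* Each refined simplex $S$ has $2\epsilon(S)$ above the tolerance. By König's lemma, an infinite run therefore contains a stalled branch.

For a stalled branch, (2) implies $M_++M_->0$. Choose $x^*\in F$ with $g(x^*)=-M_-$, and consider $\min\{y: y=f(x),\ x=x^*\}$. Start from a simplex of the branch that has $F$ as a face, and choose maximizers as in the branch. Every triangulation then contains some $S_k$, so every MIP optimum is at most $f(x^*)-M_--M_+$. A tolerance below $M_++M_-$ is never met. □

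**Lemma 3.3.** *Let $f$ be Lipschitz on $S_0$, and let $L$ be a Lipschitz constant of $g$ there. Consider an insertion sequence in which $p_k$ maximizes $\sigma_ke_{S_k}$, where $\sigma_k\in\{+1,-1\}$. Then*
$$\sigma_kg(v)\le L\operatorname{dist}(v,F)\qquad\text{for all $v$ in the support of }p_k,\tag{3}$$
*and both signs occur infinitely often.*

*Proof.* Let $v'\in F$ be nearest to $v$, and set $x=p_k+\lambda_v(v'-v)\in S_k$. This moves the weight of $v$ onto $W$. By (1),
$$0\ge\sigma_k\big(e_{S_k}(x)-e_{S_k}(p_k)\big)\ge\lambda_v\big(\sigma_kg(v)-L\|v-v'\|\big),$$
which proves (3).

Suppose that $\sigma_k=+1$ for all large $k$, so that $e_{S_k}(p_k)\ge c>0$. Let $\mu_k\le0$ be the minimum of $g$ on $\mathcal V(S_k)$. By (1), $g(p_k)\ge\mu_k+c$. Hence $\mu_k$ is eventually nondecreasing, with a limit $\mu$, and eventually all transient vertices satisfy $g\ge\mu+c/2$. The minimum $\mu_k$ is then attained on $W$, so $\mu=0$. The replaced vertex thus satisfies $g\ge c/2$, which contradicts (3) for large $k$. The other sign is symmetric. □

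**Theorem 3.4.** *If $f$ is Lipschitz on $S_0$, then $f$ is neither convex nor concave on the persistent face of a stalled branch starting at $S_0$. In particular, Algorithm 1 converges for all convex and all concave functions on $\Omega$.*

*Proof.* Suppose that $f$ is convex on $F$. Moving each vertex of $S_k$ to its nearest point in $F$ and applying Jensen's inequality gives $e_{S_k}\ge-o(1)$ uniformly. On a stalled branch, all late maximizers then have positive error, contrary to Lemma 3.3. The concave case is symmetric. Finally, convex and concave functions are Lipschitz on compact subsets of $\Omega$. □

### 3.2. Limited Accuracy at Inflections

**Theorem 3.5.** *Suppose that $f$ is neither convex nor concave on some segment in $\Omega$. Then there is a nonempty open set of simplices, each of which starts a stalled branch for every choice of maximizers.*

*Proof.* We first find a subsegment on which the largest positive and negative interpolation errors have the same size $M>0$. The subsegments on which $f$ is not affine form a connected family, since each can be enlarged continuously to the whole segment. As $f$ is not concave, some subsegment has a positive error somewhere. The closure of a component of the set where that error is positive is a member of the family with no negative error. Similarly, some member has no positive error. The intermediate value theorem yields the required subsegment $[a,b]$.

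Let $g=\ell-f$, where $\ell$ is affine and $g(a)=g(b)=0$. Formula (1) holds for this $g$ on every simplex. Choose $x_\pm\in[a,b]$ with $g(x_\pm)=\pm M$, and let $\tau>0$ be the smallest of their four barycentric weights. Set $\eta=\tau^2M/10$. Choose $\delta>0$ such that the closed $\delta$-neighborhood $N$ of $[a,b]$ lies in $\Omega$, and such that $|g(x)-g(y)|\le\eta$ for all $x,y\in N$ with $\|x-y\|\le\delta$.

Call a simplex $S\subset N$ *trapped* if it has a facet $T$, with opposite vertex $u$, such that

- each vertex of $T$ is within $\delta$ of $a$ or $b$, with at least one vertex $w_a$ near $a$ and one vertex $w_b$ near $b$, and
- $|g(u)|>\tau M/2$.

The trapped simplices contain a nonempty open set. Let $S$ be trapped. By symmetry, we assume $g(u)=-\gamma$ with $\tau M/2<\gamma\le M+\eta$. Let $u'\in[a,b]$ be within $\delta$ of $u$. By the choice of $\tau$, we can write $x_+$ as a convex combination $\tau u'+\alpha a+\beta b$. The point $y=\tau u+\alpha w_a+\beta w_b$ is within $\delta$ of $x_+$, so
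$$e_S(y)\ge M+\tau\gamma-2\eta>M+3\eta.$$
On the other hand, $-e_S\le M+2\eta$ on $S$, and $|e_S|\le M+2\eta$ on $T$. Every maximizer $p$ therefore lies outside $T$ and satisfies $e_S(p)\ge e_S(y)$. By (1),
$$g(p)\ge M-(1-\tau)\gamma-3\eta\ge\tau M-4\eta>\tau M/2.$$
Thus $\epsilon(S)>M$, and $\operatorname{conv}(T\cup\{p\})$ is a trapped child of $S$. □

Note that failure is not confined to thin triangles. The function $x_1^3$ has a stalled branch starting at the triangle with vertices $(-1,0)$, $(1,0)$, and $(1/2,1)$, because compressing the second coordinate makes this triangle trapped.

### 3.3. Functions without Inflections

A *quadric* is the zero set of a nonzero polynomial of degree at most two in $\mathbb R^{d+1}$.

**Theorem 3.6.** *The function $f$ is convex or concave on each segment in $\Omega$ if and only if it is convex, it is concave, or its graph lies in a quadric. In each case, $f$ is locally Lipschitz.*

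*Proof.* Suppose first that $cf^2+hf=Q$ is a nontrivial relation with $c$ constant, $h$ affine, and $\deg Q\le2$.

Let $c=0$, so that $h\not\equiv0$. If $h$ has a zero in $\Omega$, then $h$ divides $Q$ and $f$ is affine. Otherwise $f=Q/h$ is smooth. On each line it is either a polynomial of degree at most two or an affine function plus a multiple of $1/h$, and hence convex or concave.

Let $c\ne0$. Then $2cf+h=\pm\sqrt\Delta$ with $\Delta=h^2+4cQ\ge0$ on $\Omega$. If $\Delta>0$ on $\Omega$, the sign is constant and $f$ is smooth. Along a line, $(\sqrt\Delta)''$ has the sign of the constant $2\Delta\Delta''-\Delta'^2$. If $\Delta$ has a zero in $\Omega$, then $\sqrt\Delta$ is a translated seminorm. The sign can then change only across a hyperplane, in which case $f$ is affine. Otherwise $f$ is convex or concave. This proves sufficiency and the Lipschitz property.

For necessity, a *chord* is a nonempty intersection of $\Omega$ with a line. We call it *null* if $f$ is affine on it. Otherwise we call it *positive* or *negative*, according to whether $f$ is convex or concave on it. The last two properties are witnessed by a strict midpoint inequality, so they survive small perturbations. In particular, a chord that is a limit of both positive and negative chords is null.

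We may assume that both positive and negative chords exist. Let $U$ be the open set of points that lie on chords of both signs.

*Step 1: $U$ is nonempty.* Suppose otherwise. Let $a$ lie on a positive chord $C$, and let $a'$ lie on a negative chord. All points near $a$ lie on positive chords, and all points near $a'$ lie on negative ones. Hence every chord joining these two neighborhoods is null. For $x$ near $a$ and small $v$, the segments $[x,a'+v]$ and $[x+v,a']$ have the same midpoint, so
$$f(x+v)-f(x)=f(a'+v)-f(a').$$
Thus $f$ is affine near $a$. As $a\in C$ was arbitrary, $C$ is null, a contradiction.

*Step 2: if $d=2$, then $f$ is not affine on any open disk $D\subset U$.* Otherwise we may assume $f=0$ on $D$. Then $f\ge0$ on positive chords meeting $D$, and $f\le0$ on negative ones. In particular, there are points $x,y$ with $f(x)>0>f(y)$. Since $f$ is convex or concave on $[x,y]$, it has exactly one zero $z$ there.

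Each chord through $z$ that meets $D$ is a limit of positive and of negative chords. It is therefore null, and $f$ vanishes on it. So $f$ vanishes on the part of $\Omega$ in an open cone with apex $z$. A suitable small translate of $[x,y]$ meets this cone and still has endpoint values of opposite signs. This contradicts the uniqueness of the zero on such a segment.

*Step 3: if $d=2$, part of the graph lies in a smooth ruled quadric.* Choose a small disk $D\subset U$ and two small open arcs of directions, such that chords meeting $D$ are positive for directions in the first arc and negative for directions in the second. The remaining directions form two disjoint closed arcs $J_1,J_2$. By connectedness, each point of $D$ lies on a null chord with direction in $J_1$ and on one with direction in $J_2$. The graphs over the null chords meeting $D$ thus define two families of lines in $\mathbb R^3$. After shrinking $D$, chords from different families cross within $\Omega$, so the corresponding lines meet.

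Suppose that two distinct lines of the first family are coplanar. Their plane is not vertical. It contains each line of the second family that avoids their common point, if there is one. Since $J_1$ and $J_2$ are disjoint closed arcs, such lines cover the graph over a nonempty open subset of $D$. This contradicts Step 2.

Hence three lines of the first family are pairwise skew and lie in a smooth doubly ruled quadric $\Sigma$. Every line of the second family meets $\Sigma$ in three points and is therefore contained in it. So $\Sigma$ contains the graph over $D$.

*Step 4: if $d=2$, the whole graph lies in $\Sigma$.* Let $\Omega'$ be the open set of points near which the graph lies in $\Sigma$ and the tangent planes of $\Sigma$ along it are not vertical. The points of $\Sigma$ with a vertical tangent plane lie in a plane, so $\Omega'\neq\emptyset$ by Steps 2 and 3. On $\Omega'$, the function $f$ is analytic with an indefinite Hessian, whose null directions are the projected rulings. The chords in these directions are limits of positive and of negative chords. Thus both rulings through a graph point over $\Omega'$ stay on the graph throughout $\Omega$.

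Let $x\in\Omega$ be a limit of points of $\Omega'$. The rulings over these points have bounded slopes, since $f$ is bounded near $x$. Hence both rulings through $(x,f(x))$ lie on the graph, and they span a nonvertical tangent plane. Near this point, $\Sigma$ is therefore the graph of an analytic function $\tilde f$, and the rulings provide product coordinates near $x$.

Take a coordinate rectangle around $x$. We have $f=\tilde f$ on some small open subrectangle. Following one family of rulings extends this equality to an open strip, which then lies in $\Omega'$. Following the other family extends it to the whole rectangle. Hence $x\in\Omega'$, and $\Omega'=\Omega$ by connectedness.

*Step 5: $d\ge3$.* Call a plane *mixed* if it contains chords of both signs. Steps 1–4 apply to every mixed plane. Each non-null chord meeting $U$ lies in such a plane, so $f$ is analytic on every chord meeting $U$.

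Assume $0\in U$ and $f(0)=0$. On each mixed plane through $0$, the equation of the quadric can be normalized to
$$f=P_1+P_2+fP_3+f^2P_4,\tag{4}$$
where $P_1,\dots,P_4$ are homogeneous polynomials of degrees $1,2,1,0$. Over a non-null chord through $0$, the graph is an analytic arc that is not straight, so it lies in only one conic. The $P_i$ are therefore well-defined functions on $C_+\cup C_-$, where $C_\pm$ are the open cones of vectors spanning positive and negative chords through $0$.

Choose a basis in $C_+$ and a small open parallelepiped in $C_-\cap U$ with edges parallel to this basis. Each segment in it that is parallel to an edge lies in a mixed plane through $0$. So on the parallelepiped, each $P_i$ is a polynomial of degree at most two in each coordinate separately. By tensor product interpolation it is a polynomial there, and this polynomial is homogeneous of the stated degree. Thus (4) is the equation of a single quadric over the parallelepiped. By analyticity, it extends along all chords through the center of the parallelepiped, and these cover $\Omega$. □

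**Corollary 3.7.** *If Algorithm 1 converges for $f$, then $f$ is convex, is concave, or has its graph in a quadric. For $d=2$, the converse also holds.*

*Proof.* Necessity follows from Theorems 3.5 and 3.6. For $d=2$, a persistent face is a point or a segment, so Theorems 3.4 and 3.6 give the converse. □

### 3.4. Quadratic Functions

In higher dimensions, a persistent face can carry a saddle. Whether a saddle can sustain a stalled branch depends on its signature. We define the *index* of a quadratic form as the smaller of its numbers of positive and of negative eigenvalues.

**Theorem 3.8.** *Let $f$ be a quadratic polynomial with quadratic part $q$. For every stalled branch, $q$ has index at least two on the direction space of the persistent face.*

*Proof.* We may assume $f=q$. By Theorem 3.4, $q$ is indefinite on the direction space $X$ of $F$. Suppose that its index there is one. After scaling $q$ by a nonzero constant, it has exactly one negative eigenvalue on $X$, and $\max_F|g|=1$.

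Let $\langle\cdot,\cdot\rangle$ be the bilinear form of $q$. We use three standard facts about such a form on $X$:

- The vectors with $q<0$ form two opposite convex cones.
- The form is positive semidefinite on the orthogonal complement of any such vector.
- Two such vectors satisfy $|\langle A,A'\rangle|\ge\sqrt{q(A)q(A')}$, and $\langle A,A'\rangle<0$ exactly if they lie in the same cone.

For a convex combination $\bar x=\sum_i\pi_ix_i$ and any $z$, expansion gives
$$\sum_i\pi_iq(x_i-z)-q(\bar x-z)=\frac12\sum_{i,j}\pi_i\pi_jq(x_i-x_j)=g(\bar x)-\sum_i\pi_ig(x_i).\tag{5}$$
For $w,w'\in W$, we have $q(w-w')=4g((w+w')/2)\ge-4$. Averaging twice with (5) yields
$$q(x-y)\ge-4-g(x)-g(y)\ge-6\qquad\text{for all }x,y\in F.\tag{6}$$

*Step 1: limit steps.* For step $k$, record its sign $\sigma_k$, its point $p_k$, its error $\epsilon(S_k)$, and its support vertices with their weights. A *limit step* is a limit of these data along a subsequence on which the sign and the support size are constant. Its support vertices lie in $F$. They may coincide or have weight zero. The set of limit steps is compact.

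A limit step with sign $\sigma$, point $z=\sum_v\lambda_vv$, and error $E$ has the following properties.

- (a) $1\le E=\sigma\big(g(z)-\sum_v\lambda_vg(v)\big)\le2$.
- (b) Each support vertex satisfies $\sigma g(v)\le0$ and $\sigma q(v-z)=E$. The form $\sigma q$ is positive semidefinite on the span of the vectors $v-z$.
- (c) $\sigma q(x-z)\le E-\sigma g(x)$ for all $x\in F$.
- (d) Each support vertex belongs to $W$ or is the point of a limit step, and at least one is the point of a limit step. Moreover, $z$ is a support vertex of some limit step.

Property (a) follows from (1) and (2), and $\sigma g(v)\le0$ follows from (3). Expanding $e_{S_k}(v)=0$ around $p_k$ gives
$$q(v-p_k)=e_{S_k}(p_k)+\nabla e_{S_k}(p_k)^\top(v-p_k).$$
By first-order optimality, $\sigma_kq(v-p_k)\le\epsilon(S_k)$ for every vertex, with equality on the support. Together with second-order optimality on the support face, this gives (b). Averaging the inequality over $W$ with (5) gives (c). For (d), note that each transient vertex of a late simplex was inserted at a late step. Also, each late $p_k$ is transient, and it belongs to the support at the step where it is replaced. Passing to further subsequences proves (d).

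We speak of *positive* and *negative points* according to the sign of their limit step. For a positive step with point $p$, put $s=-\sum_v\lambda_vg(v)\in[0,1]$. Then $g(p)=E-s\ge0$. Applying (c) in both directions to two positive steps gives
$$q(p-p')\le(s+s')/2.\tag{7}$$

*Step 2: negative steps are bisections.* Consider a negative step with point $m$ and error $E$, and let $p$ be one of its support vertices. On the span in (b), $-q$ is the square of a linear form $\psi$. The numbers $\psi(v-m)=\pm\sqrt E$ have weighted mean zero, so some support vertex $c$ has the sign opposite to that of $p$. With $A=c-p$, we obtain
$$q(A)=-4E,\qquad m\equiv(p+c)/2,$$
where $\equiv$ means equality modulo the kernel of $q$ on $X$. Indeed, $m-(p+c)/2$ is a null vector orthogonal to $A$, and therefore lies in that kernel. By (6), $E\le3/2$.

The vertex $p$ is not a negative point, since (c) would then give $-q(A)\le5/2$. By (d), we can thus choose $p$ to be a positive point. In that case we call $(p,c)$ a *move*, and we call the cone containing $A$ its *orientation*. Note that $g(c)\ge0$ by (b).

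*Step 3: every positive step has $s\le3/4$.* Let $z$ be its point and $E$ its error. Its support vertices with $g<0$ are negative points $m_i$. Let $\Lambda$ be their total weight, so that $s\le\Lambda$, and suppose that $\Lambda>3/4$. Let $\pi_i$ be their normalized weights and $\bar m$ their mean.

By (b), $\sqrt q$ is a seminorm on the span of the vectors $v-z$. These vectors have length $\sqrt E$ and weighted mean zero. Hence $\Lambda\sqrt{q(\bar m-z)}\le(1-\Lambda)\sqrt E$, and (5) gives
$$V:=\frac12\sum_{i,j}\pi_i\pi_jq(m_i-m_j)=E-q(\bar m-z)\ge\frac89.\tag{8}$$

Choose a move $(p_i,c_i)$ producing $m_i$, with vector $A_i$ and error $E_i$. The parallelogram law gives the two identities
$$\begin{aligned}q(m_i-m_j)&=\tfrac12\big(q(p_i-p_j)+q(c_i-c_j)\big)-\tfrac14q(A_i-A_j)\\&=\tfrac12\big(q(p_i-c_j)+q(c_i-p_j)\big)-\tfrac14q(A_i+A_j).\end{aligned}$$
We use the first for equal orientations and the second for opposite ones. In either case the last term, including its minus sign, is at most $(\sqrt{E_i}-\sqrt{E_j})^2$. The total contribution of these terms to $V$ is at most the variance of a number in $[1,\sqrt{3/2}]$, hence at most $(\sqrt{3/2}-1)^2/4<1/72$.

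Let $\omega$ and $1-\omega$ be the total weights of the two orientations. Within the first class, (7) gives $\frac12\sum\pi_i\pi_jq(p_i-p_j)\le\omega^2/2$, and (5) gives $\frac12\sum\pi_i\pi_jq(c_i-c_j)\le\omega^2$. The second class is analogous. Across the classes, $q(p_i-c_j)\le2$ by (a) and (c). Therefore
$$V<\frac34\big(\omega^2+(1-\omega)^2\big)+2\omega(1-\omega)+\frac1{72}\le\frac78+\frac1{72}=\frac89,$$
contrary to (8).

It follows that positive steps have error at most $7/4$ and that positive points satisfy $g\ge1/4$. By (b) and (d), every positive point is a support vertex of a negative step, and so it starts a move. By Step 2 and (d), every negative point is a support vertex of a positive step. Each move $(p,c)$ thus has a *successor* $(p',c')$: its point $m$ is a support vertex of a positive step whose point is $p'$.

*Step 4: a successor has the same orientation.* Let $E$ be the error of the move $(p,c)$, and let $E'$ be the error of the positive step producing $p'$. The equation $q(p'-m)=E'$ reads
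$$q(p-p')+q(c-p')=2E'-2E.\tag{9}$$
Write $A=c-p$ and $A'=c'-p'$. Using (9), then (c) twice, and (6), we get
$$\begin{aligned}2\langle A,A'\rangle&=q(c-p')+q(p-c')-q(c-c')-q(p-p')\\&=2\big(q(c-p')-E'\big)+2E+q(p-c')-q(c-c')\\&\le-2g(c)+2E+\big(\tfrac74-g(c')\big)+\big(4+g(c)+g(c')\big)\le2E+\tfrac{23}4.\end{aligned}$$
For $1\le E\le3/2$, this is less than $8\sqrt E$. Opposite orientations would give $2\langle A,A'\rangle\ge8\sqrt E$, so the orientations agree. Moreover, by (7) and (9), the displacement $\delta=p'-p$ satisfies
$$q(\delta)\le\tfrac34,\qquad-\langle\delta,A\rangle=E+E'-q(\delta)\ge\tfrac54.\tag{10}$$

*Step 5: one orientation cannot persist.* Fix an orientation that occurs. Let $K$ be the convex hull of the pairs $(p,A)$ of all moves with this orientation. This set is compact. The Hartman–Stampacchia theorem [8] states that for a continuous map $\Psi\colon K\to\mathbb R^n$ on a nonempty compact convex set $K\subset\mathbb R^n$, some $\bar\xi\in K$ satisfies $\Psi(\bar\xi)^\top(\xi-\bar\xi)\ge0$ for all $\xi\in K$. It provides $(\bar p,\bar A)\in K$ with
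$$\langle p-\bar p,\bar A\rangle\ge0\qquad\text{for all }(p,A)\in K.$$
Write $(\bar p,\bar A)$ as a convex combination of moves with positive coefficients. Equality holds above for each of these moves. By Step 4, the displacement to its successor therefore satisfies $\langle\delta,\bar A\rangle\ge0$.

Set $n=\bar A/\sqrt{-q(\bar A)}$. For one of these moves, write $A=an+\alpha$ and $\delta=-\tau n+y$, with $\alpha$ and $y$ orthogonal to $n$. Then $a>0$ and $\tau\ge0$. In the seminorm $|\cdot|=\sqrt q$ on the orthogonal complement of $n$,
$$a^2=4E+|\alpha|^2,\qquad|y|^2=q(\delta)+\tau^2\le\tfrac34+\tau^2.$$
By (10) and the Cauchy–Schwarz inequality,
$$\tfrac54+\tau a\le|y||\alpha|\le\big(\tfrac{\sqrt3}2+\tau\big)|\alpha|\le\tfrac{\sqrt3}2|\alpha|+\tau a.$$
Hence $|\alpha|^2\ge25/12$ and $a^2>6$. The weighted mean of the numbers $a$ is $\sqrt{-q(\bar A)}$, so $q(\bar A)<-6$. But $\bar A$ is a difference of two points of $F$, which contradicts (6). □

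Index two does allow a cycle.

**Theorem 3.9.** *Let $d\ge6$, and let $f$ be $C^2$ near a point at which its Hessian has index at least two. Then some simplex starts a stalled branch for every choice of maximizers.*

*Proof.* We begin with a model in $\mathbb R^4$. Let $q(x)=264x_1^2+5x_2x_3-4x_4^2$, which has two eigenvalues of each sign. Consider the six fixed points
$$a_\pm=(\pm1,13,0,11),\quad b_\pm=(\pm1,-13,0,11),\quad w=(0,0,13,0),\quad w'=-w,$$
and a seventh point $u$ near $u_0=(0,10,-1,10)$ or near $u_1=(0,5,6,5)$. The map $R(x)=(x_1,-x_2,-x_3,x_4)$ preserves $q$ and permutes the fixed points.

For two of the points $a_\pm,b_\pm$, the value of $q$ on their difference is $1056$ if the subscripts differ and $0$ otherwise. The remaining values are as follows.

| | $a_\pm$ | $b_\pm$ | $w$ | $w'$ |
|---|---|---|---|---|
| $w$ | $-1065$ | $625$ | $0$ | $0$ |
| $w'$ | $625$ | $-1065$ | $0$ | $0$ |
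| $u_0$ | $275$ | $145$ | $-1100$ | $200$ |
| $u_1$ | $-120$ | $660$ | $-275$ | $375$ |

For weights $\lambda$ on the seven points $v_i$, the *model error* is $\sum_{i<j}\lambda_i\lambda_jq(v_i-v_j)$. At a maximizer of its absolute value, this function is stationary and has semidefinite quadratic part on the support face. If that part is degenerate, the error is constant along a null direction. By induction, every maximizer is a convex combination of maximizers with a definite support face.

Such a face has at most three vertices. If it is an edge, the maximizer is its midpoint and the error is $q(v_i-v_j)/4$. If it is a triangle, it must be acute with respect to $q$ or $-q$. This means that its three values have one sign and that each is smaller in modulus than the sum of the other two. The maximizer is then the circumcenter, and the absolute error is the squared circumradius.

By the table, the only acute triangles are $a_+a_-w'$ and $b_+b_-w$, with error $625^2/1444<271$, and $u_1b_+b_-$, with error $660^2/1584=275$. The edge $u_0w$ has error $-275$, and all other edges have absolute error below $267$. The maximizers for $u_0$ and $u_1$ are therefore unique, and they correspond to the points
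$$\tfrac12(u_0+w)=u_1\qquad\text{and}\qquad\tfrac16u_1+\tfrac5{12}(b_++b_-)=Ru_0.$$
This gives the cycle $u_0,u_1,Ru_0,Ru_1$. All comparisons involving $u$ are strict, so the same supports are optimal for nearby $u$.

We next show that the cycle is attracting. Let $b=(b_++b_-)/2$ and write $u-b=(\alpha,0,0,0)+v$ with $v_1=0$. The circumcenter of $u,b_+,b_-$ is
$$b+\Big(\frac12-\frac{132(1-\alpha^2)}{q(v)}\Big)v.$$
At $u_1$ we have $\alpha=0$, $v=(0,18,6,-6)$, and $q(v)=396$. Let $\Phi$ consist of the midpoint step, the circumcenter step, and $R$, so that $\Phi(u_0)=u_0$. Its derivative at $u_0$ annihilates $(1,0,0,0)$. On vectors $h$ with $h_1=0$, it is given by
$$h\mapsto R\Big(\frac h{12}+\frac{\langle v,h\rangle}{1188}\,v\Big).$$
The vector $(0,18,-6,0)$ has eigenvalue $-1/12$. On the span of $(0,18,6,0)$ and $(0,0,0,-6)$, the matrix is
$$\frac1{132}\begin{pmatrix}-71&16\\60&-5\end{pmatrix},$$
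whose absolute row sums are below one. The spectral radius is thus less than one. Consequently, the four points of the cycle have compact neighborhoods $N_0,\dots,N_3$ with the following property. For $u\in N_j$, the unique maximizer has positive weight on $u$, has absolute error above $271$, and gives a point in the interior of $N_{j+1}$, with indices taken modulo four.

Finally, we transfer the cycle to $f$. After an affine change of variables and subtraction of an affine function, Taylor's theorem gives
$$f_\rho(x',x''):=\rho^{-2}f(\rho x',\rho^2x'')\to q(x')\qquad(\rho\to0),$$
uniformly on compact subsets of $\mathbb R^4\times\mathbb R^{d-4}$. The six fixed points affinely span $\mathbb R^4$, and $d\ge6$. We can therefore choose a simplex $S_0$ with a facet $T$ whose vertices project onto these six points, with repetitions if $d>6$, and whose opposite vertex projects to $u_0$.

Let $u\in S_0\setminus T$ project into $N_j$. As a function of the weights, the error of $f_\rho$ on $\operatorname{conv}(T\cup\{u\})$ is uniformly close to the model error, where the weights of repeated points are added. By compactness, one sufficiently small $\rho$ ensures the following for all such $u$: every maximizer lies outside $T$, projects into $N_{j+1}$, and has absolute error above $270$. The branch that retains $T$ is stalled for $f_\rho$, and rescaling gives a stalled branch for $f$. □

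**Corollary 3.10.** *Let $f$ be a polynomial that is neither convex nor concave on $\Omega$.*

1. *If $\deg f\ge3$, Algorithm 1 does not converge for $f$.*
2. *If $\deg f=2$, it converges whenever $d\le4$ or the Hessian has index one.*
3. *If $\deg f=2$, $d\ge6$, and the Hessian has index at least two, it does not converge.*

*Proof.* For $\deg f\ge3$, comparing degrees rules out a nontrivial relation $cf^2+hf=Q$, so Corollary 3.7 applies. In the second case, the quadratic part has index at most one on every subspace of dimension at most $d-1$, so Lemma 3.1 and Theorem 3.8 apply. The third case follows from Theorem 3.9. □

### 3.5. A Convergent Modification

By Lemma 3.3, a branch of a Lipschitz function can only stall if the sign of the error keeps changing. This suggests making sign changes harder. We attach a sign to each simplex, chosen arbitrarily on the initial triangulation. Stalled branches are defined as before.

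**Algorithm 2** Maximal-error refinement with delayed sign changes

**Require:** A simplex $S$ with $\epsilon(S)>0$, its sign $\sigma$, and a parameter $\theta\in(0,1]$.
**Ensure:** A triangulation of $S$ by signed simplices.

1. **if** $\epsilon_\sigma(S)<\theta\,\epsilon(S)$ **then** set $\sigma\leftarrow-\sigma$.
2. Choose a maximizer $p$ of $\sigma e_S$ on $S$.
3. **return** the subdivision of $S$ at $p$ as in Algorithm 1, giving each child the sign $\sigma$.

For $\theta=1$, this is Algorithm 1 with a particular tie-breaking rule. It requires only the two maximizations that are already needed to build the relaxation.

**Theorem 3.11.** *If $\theta<1/2$ and $f$ is Lipschitz on $S_0$, then Algorithm 2 has no stalled branch starting at $S_0$. For each $\theta\in(1/2,1]$, it has a stalled branch for some Lipschitz function on $\mathbb R^2$.*

*Proof.* Each inserted point has absolute error at least $\theta\epsilon(S_k)$, so a stalled branch is an insertion sequence. By Lemma 3.3, the sign changes infinitely often in both directions. Applying (2) at these steps gives $M_\pm\le\theta(M_++M_-)$. If $\theta<1/2$, this forces $M_+=M_-=0$. Then $\epsilon(S_k)\to0$ by (2), a contradiction.

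For $\theta>1/2$, choose $0<s<2\theta-1$. Let $g$ be the piecewise linear function with values $0,-1,1,0$ at $-1,-s,s,1$, extended by zero, and set $f(x)=-g(x_1)$. Consider a triangle with sign $+1$ and vertices $(-1,0)$, $(1,0)$, and $(s,h)$, where $h>0$. Its error is $g(x_1)-t$, where $t$ is the weight of the apex. Hence $\epsilon_+=1$ and $\epsilon_-=2/(1+s)$. The latter is attained only at the point of the upper boundary with $x_1=-s$. Since $1<2\theta/(1+s)$, the sign changes. The child containing the base is in the mirror image of the initial situation, so the argument repeats forever. □

The first part of Proposition 3.2 applies to Algorithm 2 with the same proof. With $\theta<1/2$, the adaptive method therefore terminates whenever all nonlinearities are Lipschitz on their triangulated domains.

## 4. An Application: Nonlinearities in Gas Transport

We apply the classification to expressions from the compressor model in [2, Section 4], with positive pressures and flows.

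Univariate terms are safe when they are triangulated on an interval. Indeed, Lemma 3.1 also holds for $d=1$, where it forces the intervals to shrink to a point. The product of enthalpy and flow and the pressure ratio $p_v/p_u$ have graphs in quadrics, so they are safe by Corollary 3.7. For a fixed flow direction, the Weymouth equation involves a quadratic function of three variables, which is safe by Corollary 3.10.

The enthalpy itself is, up to constants, the bivariate function $f(x,y)=(x/y)^\gamma$ with $0<\gamma<1$. It is strictly concave in $x$ and strictly convex in $y$. The ten functions
$$1,\ x,\ y,\ x^2,\ xy,\ y^2,\ f,\ xf,\ yf,\ f^2$$
are monomials with distinct real exponent vectors. They are linearly independent on every nonempty open subset of the positive quadrant, so the graph of $f$ lies in no quadric. By Theorems 3.5 and 3.6, every open pressure range contains an open set of triangles from which Algorithm 1 stalls. The same argument applies to the power term $x(y^\gamma-1)$, viewed as a function of the flow $x$ and the pressure ratio $y$.

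Thus the choice of formulation decides whether the rule is reliable. Splitting these expressions into products, quotients, and univariate functions lowers the dimension of the triangulations, and it also guarantees that maximal-error refinement terminates.

## 5. Conclusion

We determined all continuous bivariate functions for which maximal-error refinement converges from every triangle. We also decided all polynomials, except quadratics of index two in dimension five. Any inflection along a line causes failure from some simplices, while delaying sign changes restores convergence for all Lipschitz functions.

By Corollary 3.7, all undecided functions have their graph in a quadric. Besides the five-dimensional quadratics, they are the nonpolynomial saddle-shaped quadrics in dimension $d\ge3$ that are not covered by Theorem 3.9. Our convergence proofs are qualitative, and it remains to bound the number of simplices that Algorithm 2 needs for a given accuracy.
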